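\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\To}{\rightrightarrows}
\newcommand{\wconv}[1]{\overline{\operatorname{conv}[#1]}^{\,\mathrm{w*}}}
\newcommand{\nconv}[1]{\overline{\operatorname{conv}[#1]}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bary}{bar}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

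\begin{document}

\title{\sffamily Structure formulas for maximally monotone operators whose domains may have empty interior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Borwein and Yao showed that a maximally monotone operator whose domain has nonempty interior is a normal cone plus the weak$^*$ closed convex hull of its limits along a dense set. We replace interiority by a quantitative density condition, which is automatic in their setting, and we replace the closed convex hull by an exact integral representation with a linear bound. This holds in every Banach space. For operators of type (D) and data closed under bounded limits, the condition is also necessary for such a representation to hold locally. For type (D) we then find the sharp growth rate of the error in the data under which the Borwein--Yao formula survives. In particular, every maximally monotone operator on a Hilbert space satisfies the formula with norm limits of its minimal section. We also answer a question of Borwein and Yao about operators with closed graph.
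\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space with dual $X^*$ and pairing $\scal{\cdot}{\cdot}$. We write $B_\delta(x)$ for closed balls in $X$, $B_{X^*}$ for the dual unit ball, and $\NN=\{1,2,\ldots\}$. A bar denotes norm closure, and a bar marked $\mathrm{w*}$ denotes weak$^*$ closure. The \emph{support function} of $K\subseteq X^*$ is $\sigma_K:=\sup\scal{\cdot}{K}$.

An operator $A\colon X\To X^*$ has graph $\gra A$, domain $\dom A$ and range $\ran A$. We write $T\subseteq A$ when $\gra T\subseteq\gra A$. The operator $A$ is \emph{monotone} if $\scal{x-y}{x^*-y^*}\ge0$ for all $(x,x^*),(y,y^*)\in\gra A$, and \emph{maximally monotone} if it is maximal among monotone operators for this inclusion. Put
\[
C_A:=\nconv{\dom A},\qquad
N_A(x):=\{x^*\in X^*\mid \scal{c-x}{x^*}\le0\ \ \forall c\in C_A\}\quad(x\in C_A),
\]
and $N_A(x):=\varnothing$ for $x\notin C_A$. A maximally monotone $A$ is of \emph{type (D)} \cite{Gossez} if each point of $X^{**}\times X^*$ that is monotonically related to $\gra A$ is the weak$^*\times$norm limit of a bounded net in $\gra A$. In Hilbert space, the \emph{minimal section} $A^\circ$ assigns to $x\in\dom A$ the element of least norm in $Ax$.

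We regard an operator $T\subseteq A$, such as a selection of $A$ on a subset of its domain, as data from which $A$ is to be recovered. Its \emph{bounded limits} at $x$ form the set
\[
\widetilde Tx:=\big\{x^*\mid \exists\text{ a bounded net }(s_\alpha,s^*_\alpha)\text{ in }\gra T,\ s_\alpha\to x\text{ in norm},\ s^*_\alpha\to x^*\text{ weak}^*\big\}.
\]
For $S\subseteq\dom A$, let $A_S$ be the operator whose graph is the norm$\times$weak$^*$ closure of $\gra A\cap(S\times X^*)$. We measure the error of the data at $(y,y^*)\in\gra A$ by
\[
d_T(y,y^*):=\sup_{\varepsilon>0}\dist\big(y^*,T(B_\varepsilon(y))\big)\le\dist(y^*,Ty).
\]
For $E\subseteq X^*$, let $\mathcal P(E)$ consist of the weak$^*$ Radon probability measures $\mu$ that are carried by a countable union of weak$^*$ compact subsets of $E$ and satisfy $m(\mu):=\int\|z^*\|\,d\mu(z^*)<+\infty$. Such a measure has a \emph{barycentre} $b(\mu):=\int z^*\,d\mu(z^*)$, a weak$^*$ integral. We set $\bary E:=\{b(\mu)\mid\mu\in\mathcal P(E)\}$.

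The main theorem of Borwein and Yao \cite[Theorem~4.7]{BY}, whose prototype is \cite[Theorem~25.6]{RockCA}, says that
\begin{equation}\label{e:BY}
Ax=N_A(x)+\wconv{A_S(x)},\qquad\forall x\in X,
\end{equation}
whenever $A$ is maximally monotone and $S$ is a dense subset of $\inte\dom A\ne\varnothing$. Nguyen and Khanh \cite{NK} showed that an arbitrary selection may be used, still assuming nonempty interior.

Two kinds of formulas are known without interior points. The first describes $Ax$ through \emph{all} values of $A$ at \emph{all} nearby points $y\ne x$. See Hantoute and Nguyen \cite{HN} for Hilbert space, and \cite{TNH} for reflexive spaces and for type (D) operators when $X^*$ is strictly convex. The second, under assumptions on the norm, expresses $\sigma_{Ax}(v)$ as a lower limit of the numbers $\scal{w}{A^\circ(x+tw)}$ \cite{NK,TNH}. It puts no bound on the vectors $A^\circ(x+tw)$, so it does not decompose $Ax$ as in \eqref{e:BY}.

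Ordinary density cannot suffice when the interior is empty (Example~\ref{ex:core}). We use instead a condition that we call \emph{firm density}, and prove the following for maximally monotone $A$ and $T\subseteq A$.
\begin{enumerate}
\item If $T$ is firmly dense at $x$, then $Ax=N_A(x)+\bary\widetilde Tx$, with a linear bound on both terms (Theorem~\ref{t:main}). This contains \eqref{e:BY}, and sharpens it even when $\inte\dom A\neq\varnothing$.
\item If $A$ is of type (D) and $T=\widetilde T$, then firm density at $x$ is equivalent to such a linearly bounded representation near $x$ (Theorem~\ref{t:conv}).
\item Norm closure can always be used in \eqref{e:BY} if and only if $X$ contains no isomorphic copy of $\ell^1$ (Corollary~\ref{c:BY} and Example~\ref{ex:l1}).
\item Let $\psi\ge0$ be nondecreasing. The bound $d_T(y,y^*)\le\|y^*\|+\psi(\|y^*\|)$ on $\gra A$ forces $Ax=N_A(x)+\wconv{\widetilde Tx}$ for all operators of type (D) if and only if $\int_1^\infty\psi(\rho)\rho^{-2}d\rho<+\infty$ (Theorem~\ref{t:dini} and Example~\ref{ex:dini}). The case $\psi=0$ gives a formula for every maximally monotone operator in Hilbert space (Corollary~\ref{c:hilbert}).
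\end{enumerate}

Section~\ref{s:pre} lists the tools we need. Section~\ref{s:firm} introduces firm density and derives the boundedness estimate on which the main theorem rests. The structure theorems are in Section~\ref{s:main}. Section~\ref{s:ex} contains the limiting examples and answers a question from \cite[Section~5]{BY}.

\section{Preliminary results}\label{s:pre}

The first fact gathers what we use about domains with interior points.

\begin{fact}[Rockafellar, Voisei, Borwein--Yao]\label{f:solid}
\emph{(See \cite[Theorem~1]{Rock69}, \cite{Voisei} and \cite[Fact~3.1 and Corollary~3.4]{BY}.)}
Let $A$ be maximally monotone and $x_0\in\inte\dom A$. Then $\overline{\dom A}$ is convex with interior $\inte\dom A$, and $\gra A$ is norm$\times$weak$^*$ closed. Moreover, there is $M_0>0$ such that, for all small $\delta_0>0$, we have $B_{\delta_0}(x_0)\subseteq\dom A$ and
\[
\scal{s-x_0}{s^*}\ge\delta_0\|s^*\|-M_0(1+\|s-x_0\|),\qquad\forall(s,s^*)\in\gra A.
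\]
\end{fact}

\begin{fact}[Type (D)]\label{f:D}
\emph{(See \cite{Gossez}, \cite[Theorem~4.4]{MAS}, \cite[Section~1 and Theorems~2.14, 4.1, 8.3]{Simons} and \cite{VZ}.)}
Subdifferentials of proper lower semicontinuous convex functions are of type (D), as are all maximally monotone operators on reflexive spaces. Let $A$ be of type (D).
\begin{enumerate}
\item The set $\overline{\dom A}$ is convex, and $\lambda A$ is of type (D) for $\lambda>0$.
\item If $A'$ is of type (D) and $\dom A\cap\inte\dom A'\ne\varnothing$, then $A+A'$ is maximally monotone of type (D).
\item For every $q\in X$,
$\displaystyle\inf_{(y,y^*)\in\gra A}\big[\tfrac12\|y-q\|^2+\tfrac12\|y^*\|^2+\scal{y-q}{y^*}\big]=0$.
\end{enumerate}
\end{fact}

\begin{fact}[Milman, Haydon]\label{f:H}
\emph{(See \cite[Propositions~1.2 and 1.5]{Phelps} and \cite{Haydon}.)}
Let $K\subseteq X^*$ be weak$^*$ compact. Then $\wconv K=\bary K$. If $X$ contains no isomorphic copy of $\ell^1$, then also $\wconv K=\nconv K$.
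\end{fact}

The next fact is elementary; compare \cite[Fact~2.5 and Proposition~4.6]{BY}.

\begin{fact}\label{f:el}
Let $A$ be maximally monotone. Then $\widetilde A=A$, and for $x\in\dom A$:
\begin{enumerate}
\item $Ax$ is convex and weak$^*$ closed, and $Ax+N_A(x)=Ax$.
\item If $(s_\alpha,s_\alpha^*)\in\gra A$, $s_\alpha\to x$, $0<\tau_\alpha\to0$, and $(\tau_\alpha s^*_\alpha)$ is bounded with weak$^*$ limit $u^*$, then $u^*\in N_A(x)$.
\end{enumerate}
\end{fact}

For (ii), take limits in $\scal{q-s_\alpha}{\tau_\alpha s^*_\alpha}\le\tau_\alpha\scal{q-s_\alpha}{q^*}$, where $(q,q^*)\in\gra A$. We close the section with two routine consequences of these facts.

\begin{lemma}\label{l:bar}
For every $E\subseteq X^*$ we have $\bary E\subseteq\wconv E$. If $X$ contains no isomorphic copy of $\ell^1$, then $\bary E\subseteq\nconv E$.
\end{lemma}

\begin{proof}
Let $\mu\in\mathcal P(E)$ and choose weak$^*$ compact $K_j\subseteq E$ with $0<\mu(K_j)\to1$. The normalized restriction of $\mu$ to $K_j$ has a barycentre $b_j\in\wconv{K_j}$. Since
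$\|b(\mu)-\mu(K_j)b_j\|\le\int_{X^*\setminus K_j}\|z^*\|\,d\mu\to0$,
we have $b_j\to b(\mu)$ in norm. Both claims now follow from Fact~\ref{f:H}.
\end{proof}

\begin{lemma}[Approximate zeros]\label{l:zero}
Let $A$ be of type (D) and $(q,q^*)\in\gra A$. Let $f$ be a proper lower semicontinuous convex function, finite and continuous at $q$, such that $f+q^*$ is bounded below. Then for every $\eta>0$ there are $(y,y^*)\in\gra A$ and $j^*\in\partial f(y)$ with $\|y^*+j^*\|\le\eta$.
\end{lemma}

\begin{proof}
By Fact~\ref{f:D}, $G:=A+\partial f$ is of type (D). There is $c\geq0$ such that
\[
\scal{y-q}{u^*}\ge\scal{y-q}{q^*}+f(y)-f(q)\ge-c,\qquad\forall(y,u^*)\in\gra G.
\]
Fact~\ref{f:D}(iii), applied to $\lambda G$, therefore gives $u^*\in\ran G$ with $\frac12\lambda^2\|u^*\|^2\le1+\lambda c$. Take $\lambda$ large.
\end{proof}

\section{Density and boundedness properties}\label{s:firm}

The following condition asks for data near each point $p$ whose value, if it is large, points towards $p$. It is similar in spirit to the quasidensity of Simons \cite{Simons}, but it does not force $\gra T$ to be dense in a maximally monotone graph.

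\begin{definition}\label{d:firm}
Let $C\subseteq X$ be closed and convex, $x\in C$, and $T\colon X\To X^*$ with $\dom T\subseteq C$. We call $T$ \emph{firmly dense in $C$ at $x$}, with constants $\kappa\in\left]0,1\right]$ and $M\ge0$, if there is $\delta>0$ such that, for all $p\in C\cap B_\delta(x)$ and $r\in\left]0,\delta\right]$, some $(s,s^*)\in\gra T$ satisfies
\begin{equation}\label{e:firm}
\|s-p\|\le r\qquad\text{and}\qquad\scal{p-s}{s^*}\ge r\big(\kappa\|s^*\|-M\big).
\end{equation}
\end{definition}

The same constants then work at every point of $C\cap B_{\delta/2}(x)$. If $\dom T$ is dense in $C$ and $\ran T\subseteq LB_{X^*}$, then $T$ is firmly dense at every point of $C$, with $\kappa=1$ and $M=2L$. Bounded data on sets without interior were studied in \cite{BFK,VV}. The next three results supply unbounded data.

\begin{proposition}[Adding an arbitrary selection]\label{p:sum}
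Let $D\subseteq X$ be closed and convex, and let $T_1$ be monotone with $\dom T_1\subseteq D$. Let $A_2$ be maximally monotone with $D\cap\inte\dom A_2\ne\varnothing$, and let $T_2$ be any selection of $A_2$ on $\dom T_1\cap\inte\dom A_2$. If $T_1$ is firmly dense in $D$ at $x\in C:=D\cap\overline{\dom A_2}$, then $T_1+T_2$ is firmly dense in $C$ at $x$.
\end{proposition}

\begin{proof}
Let $\kappa,M,\delta$ be as in Definition~\ref{d:firm} for $T_1$, and put $U:=\inte\dom A_2$. By convexity and Fact~\ref{f:solid}, $x\in\overline{D\cap U}$. Since $D\cap B_\delta(x)\subseteq\overline{\dom T_1}$, we can fix $(x_0,x_0^*)\in\gra T_1$ with $x_0\in U\cap B_\delta(x)$. Take $M_0$ and $\delta_0\le\delta$ from Fact~\ref{f:solid} for $A_2$ and $x_0$.

Let $p\in C\cap B_\delta(x)$ and $r\in\left]0,\delta\right]$. Set
\[
t:=\frac r{3\delta}\le\frac13,\qquad p':=(1-t)p+tx_0\in D\cap B_\delta(x),\qquad r':=\frac{t\delta_0}2.
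\]
Choose $(s,s_1^*)\in\gra T_1$ satisfying \eqref{e:firm} for $p'$ and $r'$. Since $B_{t\delta_0}(p')\subseteq\overline{\dom A_2}$, we have $s\in U$. Also $\|s-p\|\le r'+2t\delta\le r$ and $\|s-x_0\|\le3\delta$.

Put $s_2^*:=T_2s$ and $s^*:=s_1^*+s_2^*$. Fact~\ref{f:solid} and the monotonicity of $T_1$ give
\[
\scal{s-x_0}{s^*}\ge\delta_0\|s_2^*\|-c,\qquad c:=M_0(1+3\delta)+3\delta\|x_0^*\|.
\]
As $(1-t)(p-s)=(p'-s)+t(s-x_0)$, it follows that
\begin{align*}
(1-t)\scal{p-s}{s^*}&\ge r'(\kappa\|s_1^*\|-M)-r'\|s_2^*\|+2r'\|s_2^*\|-tc\\
&\ge r'(\kappa\|s^*\|-M'),\qquad M':=M+2c/\delta_0.
\end{align*}
Hence $\scal{p-s}{s^*}\ge r'(\kappa\|s^*\|-2M')$. This is the required estimate, because $r'/r=\delta_0/(6\delta)$ does not depend on $p$ or $r$.
\end{proof}

\begin{corollary}[Interior points]\label{c:solid}
Let $A$ be maximally monotone and let $S$ be a dense subset of $\inte\dom A\ne\varnothing$. Then every selection of $A$ on $S$ is firmly dense in $C_A$ at every point of $C_A$.
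\end{corollary}

\begin{proof}
Use Proposition~\ref{p:sum} with $D=C_A$, $\gra T_1=S\times\{0\}$ and $A_2=A$.
\end{proof}

\begin{proposition}[Relative error less than one]\label{p:theta}
Let $A$ be of type (D), $T\subseteq A$ and $x\in C_A$. Suppose that there are $\theta\in\left[0,1\right[$ and $L\ge0$ such that $d_T(y,y^*)\le\theta\|y^*\|+L$ for all $(y,y^*)\in\gra A$ with $y$ near $x$. Then $T$ is firmly dense in $C_A$ at $x$. In particular, $A$ itself is firmly dense in $C_A$ at every point of $C_A$.
\end{proposition}

\begin{proof}
Let the hypothesis hold for $y\in B_{2\delta}(x)$, and let $p\in C_A\cap B_\delta(x)$ and $0<r\le\delta$. By Fact~\ref{f:D}(i), $\dom A$ meets the interior of $B_{r/2}(p)$. Apply Lemma~\ref{l:zero} to the indicator function of this ball, with $\eta=1$. Then $y\in B_{r/2}(p)$ and $\scal{y-p}{j^*}=\frac r2\|j^*\|$, so
\[
\scal{p-y}{y^*}\ge\tfrac r2(\|y^*\|-2).
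\]
Choose $(s,s^*)\in\gra T$ with
\[
\|s^*-y^*\|\le\theta\|y^*\|+L+1\quad\text{and}\quad\|s-y\|\,(2\|y^*\|+L+1)\le\tfrac r2.
\]
Then $\|s-p\|\le r$ and $\|s^*\|\le2\|y^*\|+L+1$. Consequently
\[
\scal{p-s}{s^*}\ge\tfrac r2\big((1-\theta)\|y^*\|-L-4\big)\ge r\big(\tfrac{1-\theta}4\|s^*\|-L-3\big).\qedhere
\]
\end{proof}

The next lemma takes over the role of \cite[Lemma~3.2 and Proposition~4.2]{BY}, where the direction $w$ has to point into the interior of the domain.

\begin{lemma}[Bounded approach in feasible directions]\label{l:dir}
Let $A$ be monotone, $(x,x^*)\in\gra A$, and let $T\subseteq A$ be firmly dense in $C_A$ at $x$ with constants $\kappa,M$. Let $w$ lie in the convex cone generated by $\dom A-x$, and let $\beta>0$. Then there is a bounded sequence $(s_n,s_n^*)$ in $\gra T$ with $s_n\to x$ and
\begin{equation}\label{e:dir}
\scal w{s_n^*-x^*}\ge\beta\big(\kappa\|s_n^*\|-M-\|x^*\|\big),\qquad\forall n\in\NN.
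\end{equation}
\end{lemma}

\begin{proof}
Write $w$ as a finite sum $\sum_i\lambda_i(q_i-x)$ with $\lambda_i\ge0$ and $(q_i,q_i^*)\in\gra A$, and put $\lambda:=\sum_i\lambda_i$. For small $t>0$, the point
\[
p:=x+tw=(1-t\lambda)x+\sum_it\lambda_iq_i
\]
lies in $C_A$, and some $(s,s^*)\in\gra T$ satisfies \eqref{e:firm} with $r=t\beta$. In particular $\|s-x\|\le t(\|w\|+\beta)$. By monotonicity,
\[
t\scal w{s^*-x^*}\ge\scal{p-s}{s^*-x^*}\ge t\beta\big(\kappa\|s^*\|-M-\|x^*\|\big),
\]
which gives \eqref{e:dir}. Monotonicity also gives
\[
t\beta(\kappa\|s^*\|-M)\le\scal{p-s}{s^*}\le(1-t\lambda)\scal{x-s}{x^*}+t\sum_i\lambda_i\scal{q_i-s}{q_i^*}.
\]
The right side is $O(t)$, so $s^*$ stays bounded as $t\downarrow0$. Let $t$ run through a null sequence.
\end{proof}

\section{Structure formulas}\label{s:main}

We come to the main result. As in \cite{BY}, the proof is by separation, but we separate in $X^*\times\RR$ after compactifying the data. The compactification is modelled on the cosmic closure of \cite[Chapter~3]{RW}. Splitting a measure into a finite part and a part at infinity is familiar from \cite{DM}.

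\begin{theorem}[Exact reconstruction]\label{t:main}
Let $A\colon X\To X^*$ be maximally monotone, and let $T\subseteq A$ be firmly dense in $C_A$ at $x\in C_A$ with constants $\kappa,M$. Then
\begin{equation}\label{e:main}
Ax=N_A(x)+\bary\widetilde Tx=N_A(x)+\wconv{\widetilde Tx}.
\end{equation}
More precisely, each $x^*\in Ax$ can be written as $x^*=n^*+b(\mu)$ with $n^*\in N_A(x)$, $\mu\in\mathcal P(\widetilde Tx)$ and
\begin{equation}\label{e:bound}
\|n^*\|+m(\mu)\le\frac5\kappa\big(M+\|x^*\|\big).
\end{equation}
If $X$ contains no isomorphic copy of $\ell^1$, then also $Ax=N_A(x)+\nconv{\widetilde Tx}$.
\end{theorem}

\begin{proof}
Write $N:=N_A(x)$. Lemma~\ref{l:bar} and Fact~\ref{f:el} give
\[
N+\bary\widetilde Tx\subseteq N+\wconv{\widetilde Tx}\subseteq Ax.
\]
In view of Lemma~\ref{l:bar}, all assertions follow once we represent a given $x^*\in Ax$ with the bound \eqref{e:bound}. Let $R$ be the right side of \eqref{e:bound}.

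\emph{Step 1: compactification.} In $X^*\times\RR=(X\times\RR)^*$ define
\[
\Gamma:=\big[(N\cap B_{X^*})\times\{0\}\big]\ \cup\ \bigcap_{\varepsilon>0}
\overline{\Big\{\frac{(s^*,1)}{1+\|s^*\|}\ \Big|\ s^*\in T(B_\varepsilon(x))\Big\}}^{\,\mathrm{w*}}.
\]
This set is weak$^*$ compact and contains the origin. Every $(u^*,\tau)\in\Gamma$ satisfies $\tau\ge0$ and $\|u^*\|+\tau\le1$. Moreover,
\begin{equation}\label{e:Gamma}
u^*/\tau\in\widetilde Tx\ \text{ if }\tau>0,\qquad u^*\in N\ \text{ if }\tau=0.
\end{equation}
Indeed, a point of the intersection is the limit of a net $(s_\alpha^*,1)/(1+\|s_\alpha^*\|)$ with $(s_\alpha,s_\alpha^*)\in\gra T$ and $s_\alpha\to x$. If $\tau>0$, a tail of $(s^*_\alpha)$ is bounded and converges weak$^*$ to $u^*/\tau$. If $\tau=0$, Fact~\ref{f:el}(ii) applies.

\emph{Step 2: separation.} We claim that
\begin{equation}\label{e:claim}
(x^*,1)\in(1+R)\,\wconv\Gamma.
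\end{equation}
Let $(v,\gamma)\in X\times\RR$ satisfy $\scal v{u^*}+\gamma\tau\le1$ for all $(u^*,\tau)\in\Gamma$. By the bipolar theorem, it is enough to prove $\scal v{x^*}+\gamma\le1+R$.

The convex cone $W$ generated by $\dom A-x$ has polar cone $N$. Hence
\[
\dist(v,W)=\max\scal v{N\cap B_{X^*}}\le1.
\]
Pick $w\in W$ with $\|v-w\|\le2$, and apply Lemma~\ref{l:dir} with $\beta=3/\kappa$. For the resulting sequence,
\[
\scal v{s_n^*-x^*}\ge3\|s_n^*\|-\tfrac3\kappa(M+\|x^*\|)-2(\|s_n^*\|+\|x^*\|)\ge\|s_n^*\|-R.
\]
Along a subnet, $s_n^*\to z^*$ weak$^*$ and $\|s_n^*\|\to k<+\infty$. Then $(z^*,1)/(1+k)\in\Gamma$, so $\scal v{z^*}+\gamma\le1+k$. Also $\scal v{z^*-x^*}\ge k-R$. Subtracting gives $\scal v{x^*}+\gamma\le1+R$, and \eqref{e:claim} follows.

\emph{Step 3: the measure.} By \eqref{e:claim} and Fact~\ref{f:H}, there is a positive Radon measure $\nu$ on $\Gamma$, of mass $1+R$, with $\int u^*d\nu=x^*$ and $\int\tau\,d\nu=1$. Put $n^*:=\int_{\{\tau=0\}}u^*d\nu$. By \eqref{e:Gamma}, $n^*$ lies in the weak$^*$ closed convex cone $N$.

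Let $\mu$ be the image of $\tau\,d\nu$ under the continuous map $(u^*,\tau)\mapsto u^*/\tau$ on $\Gamma\cap\{\tau>0\}$. It is a Radon probability measure carried by the images of the compact sets $\Gamma\cap\{\tau\ge1/j\}$, $j\in\NN$. These images lie in $\widetilde Tx$ by \eqref{e:Gamma}. Finally,
\[
\|n^*\|+m(\mu)\le\int\|u^*\|\,d\nu\le\int(1-\tau)\,d\nu=R,
\]
and $b(\mu)=\int_{\{\tau>0\}}u^*d\nu=x^*-n^*$.
\end{proof}

The theorem has a converse for data closed under bounded limits. An example of such data is $\gra T=\gra A\cap\gra A_S$, for any $S\subseteq\dom A$.

\begin{theorem}[Necessity of firm density]\label{t:conv}
Let $A$ be of type (D), let $T=\widetilde T\subseteq A$, and let $x\in C_A$. The following are equivalent.
\begin{enumerate}
\item $T$ is firmly dense in $C_A$ at $x$.
\item There is $c\ge1$ such that, for every $(y,y^*)\in\gra A$ with $y$ near $x$, some $\mu\in\mathcal P(Ty)$ satisfies $y^*-b(\mu)\in N_A(y)$ and $m(\mu)\le c(1+\|y^*\|)$.
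\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Apply Theorem~\ref{t:main} at the points near $x$, with common constants.

(ii)$\Rightarrow$(i): By Proposition~\ref{p:theta}, $A$ satisfies Definition~\ref{d:firm} at $x$ with some $\kappa,M,\delta$. Shrink $\delta$ so that (ii) holds on $B_{2\delta}(x)$. Given $p\in C_A\cap B_\delta(x)$ and $0<r\le\delta$, take $(y,y^*)\in\gra A$ satisfying \eqref{e:firm}, and then $\mu$ from (ii). Since $p\in C_A$, we have $\scal{p-y}{b(\mu)}\ge\scal{p-y}{y^*}$. Hence
\[
\int\Big(\scal{p-y}{z^*}-\frac{r\kappa}c\|z^*\|\Big)d\mu(z^*)\ge r(\kappa\|y^*\|-M)-r\kappa(1+\|y^*\|)\ge-r(M+1).
\]
So some $z^*\in Ty$ satisfies $\scal{p-y}{z^*}\ge r\big(\frac\kappa c\|z^*\|-M-1\big)$.
\end{proof}

We next recover and sharpen the theorem of Borwein and Yao. Type (D) is not assumed.

\begin{corollary}[Domains with interior]\label{c:BY}
Let $A$ be maximally monotone, $S$ a dense subset of $\inte\dom A\ne\varnothing$, and $T$ any selection of $A$ on $S$. Then for every $x\in X$,
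\[
Ax=N_A(x)+\bary\widetilde Tx=N_A(x)+\wconv{A_S(x)}.
\]
If $X$ contains no isomorphic copy of $\ell^1$, then $Ax=N_A(x)+\nconv{A_S(x)}$.
\end{corollary}

\begin{proof}
Fact~\ref{f:solid} gives $\widetilde T\subseteq A_S\subseteq A$. Thus all the sets are empty if $x\notin\dom A$. Otherwise combine Corollary~\ref{c:solid}, Theorem~\ref{t:main} and Fact~\ref{f:el}(i).
\end{proof}

The formula persists when we add a constraint or an unbounded operator that destroys the interior of the domain.

\begin{corollary}[Sums]\label{c:sum}
Let $A_1$ be of type (D) and $A_2$ maximally monotone, with $\dom A_1\cap\inte\dom A_2\ne\varnothing$. Assume that $A:=A_1+A_2$ is maximally monotone, as it is when $A_2$ is of type (D). Let $T_1\subseteq A_1$ satisfy one of the following:
\begin{enumerate}
\item $\gra T_1$ is norm dense in $\gra A_1$;
\item $\dom T_1$ is dense in $\dom A_1$ and $\ran T_1$ is bounded.
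\end{enumerate}
Let $T_2$ be any selection of $A_2$ on $\dom T_1\cap\inte\dom A_2$. Then \eqref{e:main} holds with $T=T_1+T_2$ for every $x\in X$.
\end{corollary}

\begin{proof}
In either case $T_1$ is firmly dense in $C_{A_1}$ at every point, by Proposition~\ref{p:theta} or by the observation after Definition~\ref{d:firm}. By Proposition~\ref{p:sum}, $T$ is firmly dense at every point in $C_{A_1}\cap\overline{\dom A_2}$, and hence in its subset $C_A$. Apply Theorem~\ref{t:main}. Outside $C_A$ all the sets are empty.
\end{proof}

Case (ii) includes the normal cone operator of any closed convex set that meets $\inte\dom A_2$, with $T_1=0$ on a dense subset.

Proposition~\ref{p:theta} leaves out the case $\theta=1$, which is the one that arises for minimal sections. Our second structure theorem covers it. The step is analogous to W\"ust's extension of the Kato--Rellich theorem to relative bound one.

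\begin{theorem}[Reconstruction at the critical error]\label{t:dini}
Let $A$ be of type (D), $T\subseteq A$ and $x\in X$. Let $\psi\colon\left[0,+\infty\right[\to\left[0,+\infty\right[$ be nondecreasing with
\begin{equation}\label{e:dini}
\int_1^\infty\frac{\psi(\rho)}{\rho^2}\,d\rho<+\infty.
\end{equation}
Suppose that
\begin{equation}\label{e:err}
d_T(y,y^*)\le\|y^*\|+\psi(\|y^*\|)
\end{equation}
for all $(y,y^*)\in\gra A$ with $y$ near $x$. Then $Ax=N_A(x)+\wconv{\widetilde Tx}$.
\end{theorem}

\begin{proof}
The inclusion $\supseteq$ follows from Fact~\ref{f:el}. Let $x^*\in Ax$, and put
\[
\rho_0:=1+\|x^*\|,\qquad J:=\int_1^\infty\psi(2\rho)\rho^{-2}d\rho<+\infty.
\]
Fix $v\in X$. Let $\sigma:=\sup\scal v{\widetilde Tx}$ and
\[
g(\rho):=\max\scal v{Ax\cap\rho B_{X^*}},\qquad\rho\ge\|x^*\|,
\]
and let $a_\rho^*$ be a maximizer. The function $g$ is finite, concave and nondecreasing, hence locally Lipschitz on $\left[\rho_0,+\infty\right[$.

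\emph{Step 1: a differential inequality.} Let $\rho\ge\rho_0$ be a point where $g$ is differentiable. We show that $\widetilde Tx\ne\varnothing$ and
\begin{equation}\label{e:ode}
\sigma\ge g(\rho)-\big(\rho+\psi(2\rho)\big)g'(\rho).
\end{equation}
For $t\in\left]0,1\right]$ apply Lemma~\ref{l:zero} with $(q,q^*)=(x,x^*)$, $f=\rho\|\cdot-x-tv\|$ and $\eta=t$. Call the resulting pair $(y_t,y_t^*)$ and write $y_t=x+t(v-w_t)$. Since $\|j^*\|\le\rho$ and $\scal{w_t}{-j^*}=\rho\|w_t\|$, we obtain
\begin{equation}\label{e:res}
\|y_t^*\|\le\rho+t,\qquad\scal{w_t}{y_t^*}\ge(\rho-t)\|w_t\|.
\end{equation}
For $\|x^*\|\le\rho'<\rho$, monotonicity gives $\scal{v-w_t}{y_t^*-a^*_{\rho'}}\ge0$, and so
\[
(\rho-\rho'-t)\|w_t\|\le\scal v{y_t^*}-g(\rho').
\]
Thus $w_t$ stays bounded and $y_t\to x$ as $t\downarrow0$. All weak$^*$ cluster points of $y_t^*$ therefore lie in $Ax\cap\rho B_{X^*}$, so $\limsup_{t\downarrow0}\scal v{y_t^*}\le g(\rho)$. Letting $t\downarrow0$ and then $\rho'\uparrow\rho$ yields
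\begin{equation}\label{e:wt}
\limsup_{t\downarrow0}\|w_t\|\le g'(\rho).
\end{equation}

For small $t$, \eqref{e:err} and \eqref{e:res} provide $(s_t,s_t^*)\in\gra T$ with
\[
\|s_t-y_t\|\le t^2,\qquad\|s_t^*-y_t^*\|\le\rho+2t+\psi(2\rho).
\]
Then $s_t\to x$, the vectors $s_t^*$ are bounded, and $\scal{w_t}{s_t^*}\ge-(\psi(2\rho)+3t)\|w_t\|$ by \eqref{e:res}. Dividing $\scal{s_t-x}{s_t^*-a_\rho^*}\ge0$ by $t$, we get
\begin{align*}
\scal v{s_t^*}&\ge g(\rho)+\scal{w_t}{s_t^*-a_\rho^*}-t\|s_t^*-a_\rho^*\|\\
&\ge g(\rho)-\big(\rho+\psi(2\rho)+3t\big)\|w_t\|-t\|s_t^*-a_\rho^*\|.
\end{align*}
As $t\downarrow0$, the net $(s_t^*)$ has a weak$^*$ cluster point, which lies in $\widetilde Tx$. Together with \eqref{e:wt}, this proves \eqref{e:ode}.

\emph{Step 2: integration.} We claim that
\begin{equation}\label{e:supp}
\scal v{x^*}\le\sigma+\rho_0e^J\max\scal v{N_A(x)\cap B_{X^*}}.
\end{equation}
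Since $\scal v{x^*}\le g(\rho_0)$, we may assume $\sigma<g(\rho_0)$. Then $h:=g-\sigma$ is positive on $\left[\rho_0,+\infty\right[$, and by \eqref{e:ode},
\[
(\ln h)'(\rho)\ge\frac1{\rho+\psi(2\rho)}\ge\frac1\rho-\frac{\psi(2\rho)}{\rho^2}\qquad\text{almost everywhere.}
\]
Hence, for all $\rho\ge\rho_0$,
\[
h(\rho_0)\le\rho_0e^J\,\frac{h(\rho)}\rho=\rho_0e^J\big(\scal v{a_\rho^*/\rho}-\sigma/\rho\big).
\]
As $\rho\to+\infty$, the vectors $a_\rho^*/\rho$ have a weak$^*$ cluster point, which lies in $N_A(x)\cap B_{X^*}$ by Fact~\ref{f:el}(ii). This gives \eqref{e:supp}.

The set $\rho_0e^J(N_A(x)\cap B_{X^*})+\wconv{\widetilde Tx}$ is convex and weak$^*$ closed, since its first summand is weak$^*$ compact. As \eqref{e:supp} holds for every $v$, this set contains $x^*$.
\end{proof}

It is classical that a maximally monotone operator in Hilbert space is determined by its minimal section \cite[Chapter~II]{Brezis}. We can now reconstruct it in the form \eqref{e:BY}, with norm limits and no assumption on the domain.

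\begin{corollary}[Hilbert space]\label{c:hilbert}
Let $A$ be a maximally monotone operator on a Hilbert space $X$. For $x\in X$, let $L(x)$ be the set of norm limits of sequences $(A^\circ s_n)$ with $s_n\in\dom A$ and $s_n\to x$. Then
\[
Ax=N_A(x)+\nconv{L(x)},\qquad\forall x\in X.
\]
\end{corollary}

\begin{proof}
The inclusion $\supseteq$ follows from Fact~\ref{f:el}. Suppose that $K:=Ax\ne\varnothing$, and let $G:=\partial\sigma_K$. Thus $Gw$ is the set of maximizers of $\scal w\cdot$ on $K$, and $G0=K$. For $a\in Gw$, the projection inequality $\scal{G^\circ w}{a-G^\circ w}\ge0$ gives $\|a-G^\circ w\|\le\|a\|$. So Theorem~\ref{t:dini} applies to $G^\circ\subseteq G$ at $0$, with $\psi=0$, and yields
\[
K\subseteq N_G(0)+\nconv{\ran G^\circ}.
\]
Since $K+N_G(0)=K$, Fact~\ref{f:el}(ii) shows that $N_G(0)\subseteq N_A(x)$. It remains to prove that each $a=G^\circ w$ belongs to $L(x)$.

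We first approach $a$ through $\gra A$, as in the face formula of \cite{HN,NK}. For $t>0$, Minty's theorem gives $(y_t,a+w_t)\in\gra A$ with $y_t=x+t(w-w_t)$. Monotonicity gives $\|w_t\|^2\le\scal w{w_t}$. Hence $w_t$ is bounded, $y_t\to x$ as $t\downarrow0$, and all weak cluster points of $a+w_t$ lie in $K$. Since $a\in Gw$, it follows that $\limsup\scal w{w_t}\le0$, and so $w_t\to0$.

Now let $z_t:=A^\circ y_t$. Then $\limsup\|z_t\|\le\|a\|$ and $\scal{w-w_t}{z_t-a}\ge0$. Every weak cluster point of $z_t$ therefore lies in $Gw$ and has norm at most $\|a\|$, so it equals $a$. Weak convergence and the bound on the norms give $z_t\to a$ in norm.
\end{proof}

\section{Limiting examples}\label{s:ex}

For linear operators, firm density reduces to a familiar notion.

\begin{example}[Density is not enough]\label{ex:core}
Let $A$ be a single-valued linear maximally monotone operator on a Hilbert space, and let $S$ be a linear subspace of $\dom A$. Then $T:=A|_S$ is firmly dense at every point of $C_A$ if and only if $S$ is a \emph{core}, that is, $\gra T$ is norm dense in $\gra A$. If $S$ is not a core, \eqref{e:BY} fails. This happens for $Au=-u''$ on $H^2(0,1)\cap H_0^1(0,1)\subseteq L^2(0,1)$ and the dense subspace $S=C_c^\infty(0,1)$.
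\end{example}

\begin{proof}
If $S$ is a core, then $d_T=0$ on $\gra A$ and Proposition~\ref{p:theta} applies. In general $\gra A_S$ is the norm closure of the subspace $\gra T$. So if $S$ is not a core, then $\widetilde Tx\subseteq A_S(x)=\varnothing$ for some $x\in\dom A$. By Theorem~\ref{t:main}, $T$ is not firmly dense there.
\end{proof}

The next example shows that \eqref{e:dini} is exactly the right condition.

\begin{example}[Sharpness of the integral condition]\label{ex:dini}
Let $\psi\colon\left[0,+\infty\right[\to\left[0,+\infty\right[$ be nondecreasing and violate \eqref{e:dini}. On $X=\ell^2(\{0\}\cup\NN)$ there are a subdifferential $A$ and $T=\widetilde T\subseteq A$ such that \eqref{e:err} holds on all of $\gra A$, but $A0\ne N_A(0)+\wconv{\widetilde T0}$.
\end{example}

\begin{proof}
Define $c_n\ge0$ by $3nc_n^2=\psi(n)-\psi(n-1)$ for $n\in\NN$. Then
\[
3\sum_{n\ge1}c_n^2=\sum_{k\ge1}\frac{\psi(k)-\psi(0)}{k(k+1)}=+\infty.
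\]
Put
\[
K:=\{a\in X\mid|a_n-c_na_0|\le3nc_n\ \ \forall n\in\NN\},\quad A:=\partial\sigma_K,\quad Ty:=\{a\in Ay\mid a_0\le0\}.
\]
Clearly $T=\widetilde T$ and $A0=K\ni0$. If $u\in N_A(0)$, all positive multiples of $u$ lie in $K$. Then $u_n=c_nu_0$ for all $n$, which forces $u=0$. As $(1,0,0,\ldots)\in K$, the formula fails at $0$.

To check \eqref{e:err}, let $a\in Ay$. We may assume $\tau:=a_0>0$. Let
\[
I:=\{n\in\NN\mid n<\tau\ \text{ or }\ |a_n|\ge c_n\tau\}.
\]
Define $h_0:=\tau$, $h_n:=c_n\tau$ for $n\in I$, and $h_n:=0$ otherwise. For $n\ge\tau$ we have $|h_n|\le|a_n|$. For $1\le n<\tau$,
\[
h_n^2-a_n^2\le2c_n\tau(c_n\tau-a_n)\le6nc_n^2\tau=2\tau\big(\psi(n)-\psi(n-1)\big).
\]
So $h\in X$ and $\|h\|^2\le\|a\|^2+2\tau\psi(\tau)\le\big(\|a\|+\psi(\|a\|)\big)^2$.

Both $a+h$ and $a-h$ lie in $K$. Indeed, for $n\in I$ the left side of the $n$th constraint is unchanged, and for $n\notin I$ it is at most $|a_n|+2c_n\tau\le3nc_n$. Since $a$ maximizes $\scal y\cdot$ on $K$, so does $a-h$. Thus $a-h\in Ty$ and $d_T(y,a)\le\|h\|$.
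\end{proof}

The restriction on $X$ in the norm closure formulas is also necessary.

\begin{example}[Spaces containing $\ell^1$]\label{ex:l1}
Suppose that $X$ has a subspace $Y$ isomorphic to $\ell^1$. Then there are a continuous sublinear $f\colon X\to\RR$ and a dense $G_\delta$ set $S\subseteq X$ such that $A=\partial f$ satisfies $A0\ne N_A(0)+\nconv{A_S(0)}$.
\end{example}

\begin{proof}
Take a bounded linear surjection $Q\colon Y\to C[0,1]$. Let $\Delta\subseteq Y^*$ be the image under $Q^*$ of the Dirac measures, and put
\[
\Omega:=\{u^*\in X^*\mid\|u^*\|\le\|Q\|,\ u^*|_Y\in\Delta\},\qquad f:=\sigma_\Omega.
\]
The sets $\Delta$ and $\Omega$ are weak$^*$ compact, and $\Omega|_Y=\Delta$ by the Hahn--Banach theorem. Also $N_A(0)=\{0\}$ and $A0=\wconv\Omega$. Hence $(A0)|_Y$ contains $Q^*\lambda$, where $\lambda$ is Lebesgue measure.

Let $(y_k)$ be dense in $Y$. The function $s\mapsto f'(s;y_k)+f'(s;-y_k)$ is nonnegative and upper semicontinuous. On each line parallel to $y_k$ it vanishes outside a countable set. So its zero set is a dense $G_\delta$. Let $S$ be the intersection of these zero sets.

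For $s\in S$, all elements of $As$ agree on $Y$, and $As$ meets $\Omega$. Therefore $(As)|_Y\subseteq\Delta$, and so $A_S(0)|_Y\subseteq\Delta$. But $Q^*$ is an isomorphic embedding, and $\lambda$ has distance $2$ from each convex combination of Dirac measures. Thus $Q^*\lambda\notin\nconv\Delta$.
\end{proof}

Borwein and Yao also consider the operator
\[
\widehat Ax:=\bigcap_{\varepsilon>0}\wconv{A(B_\varepsilon(x))},
\]
which equals a maximally monotone $A$ when $\inte\dom A\ne\varnothing$. They ask in \cite[Section~5]{BY} whether $\widehat A$ can differ from a maximally monotone $A$ whose graph is norm$\times$weak$^*$ closed. It can, even in Hilbert space.

\begin{example}[A closed graph with $\widehat A\ne A$]\label{ex:Q}
Regard $X:=\ell^2(\NN;\RR)\times\ell^2(\NN;\mathbb C)$ as a real Hilbert space. Let $\Lambda u:=(e^{2n}u_n)_n$, with its natural domain in $\ell^2(\NN;\RR)$. For $u\in\dom\Lambda$ and $k\in\NN$ put
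\[
|u|_k:=\Big(\sum_nn^{2k}u_n^2\Big)^{1/2},\qquad P_ku:=\frac{|u|_k^{1+ik}}{(k+1)!},\qquad Pu:=(P_ku)_k,
\]
where $0^{1+ik}:=0$. Then $A(u,w):=(\Lambda u,\,w+Pu)$ is maximally monotone and has a norm$\times$weak closed graph. However, $A0=\{0\}$ and $\widehat A0\supseteq\{0\}\times\ell^2(\NN;\mathbb C)$.
\end{example}

\begin{proof}
The map $\rho\mapsto\rho^{1+ik}$ is $(1+k)$-Lipschitz on $\left[0,+\infty\right[$, and $\sum_kn^{2k}/(k!)^2\le e^{2n}$. Hence
\[
\|Pu-Pu'\|^2\le\sum_k\frac{|u-u'|_k^2}{(k!)^2}\le\scal{u-u'}{\Lambda(u-u')}.
\]
So $P$ takes values in $\ell^2(\NN;\mathbb C)$. The monotonicity product for $(u,w)$ and $(u',w')$ is at least
\[
\|Pu-Pu'\|^2+\|w-w'\|^2-\|w-w'\|\,\|Pu-Pu'\|\ge0.
\]
Solving first for $u$ and then for $w$ shows that $\mathrm{Id}+A$ is onto. Thus $A$ is maximally monotone.

Let $(u_\alpha,w_\alpha)\to(u,w)$ in norm and $A(u_\alpha,w_\alpha)\to(g,h)$ weakly. Comparing coordinates gives $u\in\dom\Lambda$ and $g=\Lambda u$. For each $k$, the scalar net $P_{2k}u_\alpha$ converges, so $|u_\alpha|_{2k}$ is eventually bounded. By the Cauchy--Schwarz inequality,
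\[
|u_\alpha-u|_k^2\le\|u_\alpha-u\|\,|u_\alpha-u|_{2k}\to0.
\]
Hence $P_ku_\alpha\to P_ku$ for all $k$, and $h=w+Pu$. The graph is closed.

Fix $\varepsilon>0$. As $P$ is even, the convex hull of $A(B_\varepsilon(0))$ contains $(0,Pu)$ whenever $u\in\dom\Lambda$ and $\|u\|\le\varepsilon$. By separation, it suffices to show that $\scal v{Pu}$ is unbounded above over these $u$, for each nonzero $v\in\ell^2(\NN;\mathbb C)$. Choose $k$ with $v_k\ne0$, let $\mathbf e_n$ be the $n$th unit vector, and set
\[
\varphi_n(\theta):=e^{-\theta}\scal v{P(e^\theta\mathbf e_n)}=\operatorname{Re}\sum_{j\ge1}\frac{\overline{v_j}\,n^{j(1+ij)}}{(j+1)!}\,e^{ij\theta},\qquad\theta\in\RR.
\]
The series converges absolutely, so $\varphi_n$ is continuous and $2\pi$-periodic with mean zero. Estimating its $k$th Fourier coefficient gives
\[
\frac{|v_k|\,n^k}{2(k+1)!}\le\frac1{2\pi}\int_0^{2\pi}|\varphi_n|\le2\max\varphi_n.
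\]
The maximum is attained at some $\theta_n\in[\ln\varepsilon-2\pi,\ln\varepsilon]$. Then $\|e^{\theta_n}\mathbf e_n\|\le\varepsilon$ and $\scal v{P(e^{\theta_n}\mathbf e_n)}\to+\infty$.
\end{proof}

\end{document}
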